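# On the Sharp Direct Sum Constant and the Power of Adaptation in Lipschitzian Optimization of a Sum

Claude

*Autonomous unpublished manuscript*

A processing element has to approximate the maximum of a sum of $m$ Lipschitz functions on a cube equipped with the supremum norm. Each question returns the value of one summand at one point. Mesbahi and Papavassilopoulos stated that, in the worst case, a deterministic protocol needs exactly $m$ times as many questions as it would if the sum could be evaluated directly, and that adaptation does not help. We show that both statements fail when different summands may be evaluated at different points. The largest factor that is valid in all dimensions and at all accuracies is $\lfloor m/2\rfloor+1$. On an interval, the factor $m$ is asymptotically correct for nonadaptive protocols, but for every $m\ge6$ an adaptive protocol saves a small fixed fraction of the questions as the permitted error tends to zero.

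*Key Words:* Lipschitzian optimization; communication complexity; direct sum; adaptive information.

## 1. INTRODUCTION

Three layers of sediment lie under a road one mile long, and each has been charted by a different surveyor. The thickness of a layer changes by at most one foot per mile. An engineer, who pays for every reading, wants to know the greatest combined thickness. Three readings at the midpoint confine it to an interval of length $3/2$. If readings are always bought from all three surveyors at the same places, no better guarantee is available before the sixth reading.

Five readings are enough, however. The engineer consults the first two surveyors at $1/4$ and at $3/4$, and consults the third only at the place where the first two reported the larger total. The combined thickness there is within $2\cdot\frac14+\frac34=\frac54$ of the maximum. It was enough for a majority of the surveyors to refine their reports.

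This paper determines how far such savings can go. The functions $f_1,\dots,f_m$ have Lipschitz constant $k$ and are held by $m$ memory elements. Let $\Delta_m(\varepsilon,k)$ be the number of function values needed to find the maximum of their sum within $\varepsilon$. Mesbahi and Papavassilopoulos (2000) stated the direct sum identity

$$\Delta_m(\varepsilon,k)=m\,\Delta_1(\varepsilon,mk). \tag{1.1}$$

We prove that (1.1) is true for $m\le2$ and false for every $m\ge3$. What holds in general is a lower bound with $\lfloor m/2\rfloor+1$ in place of $m$, and this constant is approached as the dimension grows.

These counterexamples occur at accuracies where $\Delta_1$ has just jumped, so one might expect (1.1) to survive in a fixed dimension as $\varepsilon\to0$. On an interval we prove that it does for nonadaptive protocols. For adaptive protocols and $m\ge6$, we prove that it does not.

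After a review of related work, Section 2 states the results and reduces them to five propositions. Section 3 contains the proofs.

### 1.1. *Related Works*

For a single Lipschitz function, Sukharev (1971, 1992) showed that a fixed grid is optimal in the worst case, even among adaptive methods. The closest work to ours is that of Mesbahi and Papavassilopoulos (2000), who sought to extend this theorem to sums. Their model lets the processing element address each memory element separately. Their proof, however, takes it for granted that a nonadaptive protocol should send the same points to all memory elements, and then reduces the adaptive case to this one. If common points are imposed as a restriction, (1.1) is correct. Our results show that the restriction loses generality.

For maximization over a convex and symmetric class, adaptation reduces the deterministic worst-case error by a factor of at most two (Wasilkowski, 1984; Novak, 1988; see Krieg, 2026, Proposition 2.2). In dimension $p$, a factor of two in the error corresponds to about $2^p$ in the number of questions, so bounds of this kind do not decide (1.1). Kon and Novak (1990) constructed linear problems on convex and symmetric classes for which adaptation gives a slight gain; Krieg *et al.* (2024) survey the subject. Theorem 2 exhibits such a gain for the ordinary Lipschitz class, once the objective is stored as a sum.

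We use three standard tools: bump functions with disjoint supports (see Novak, 1988), the Lipschitz envelopes of Piyavskii (1972) and Shubert (1972), and the monotonicity of minimizers of a submodular function (Topkis, 1978). Everything needed from them is proved below.

## 2. PRELIMINARIES AND THE MAIN RESULTS

Let $F_k$ be the class of real functions on $[0,1]^p$ with Lipschitz constant $k$ in the supremum norm $\|\cdot\|$. The memory element $\mathrm{ME}_j$ holds $f_j\in F_k$, $j=1,\dots,m$. Put

$$f:=\sum_{j=1}^m f_j,\qquad z:=\max_x f(x).$$

In one *question*, the processing element (PE) chooses an index $j$ and a point $x$, and learns $f_j(x)$. A *protocol* chooses each question as a function of the earlier answers, and ends by returning a real number. All protocols are deterministic. A protocol is *nonadaptive* if its list of questions is fixed in advance.

We write $\Delta_m(\varepsilon,k)$ for the least worst-case number of questions of a protocol whose output is within $\varepsilon$ of $z$ on every input. We write $\Delta_m^{\rm non}(\varepsilon,k)$ for the same quantity over nonadaptive protocols. Throughout,

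$$\lambda:=\frac{mk}{4\varepsilon},\qquad q:=\Big\lfloor \frac m2\Big\rfloor+1 .$$

In this notation Sukharev's theorem reads

$$\Delta_1(\varepsilon,mk)=\lceil\lambda\rceil^p. \tag{2.1}$$

One may instead require an output in $[z-\varepsilon,z]$, as happens when the best observed value is returned. Shifting the output by $\varepsilon/2$ shows that everything below then holds with $\lambda=mk/(2\varepsilon)$.

THEOREM 1. *For all $m,p\ge1$ and $k,\varepsilon>0$,*

$$q\,\Delta_1(\varepsilon,mk)\le\Delta_m(\varepsilon,k)\le m\,\Delta_1(\varepsilon,mk). \tag{2.2}$$

*If $l\ge1$ is an integer and $l<\lambda\le l+(4m)^{-pl-1}$, then*

$$\Delta_m(\varepsilon,k)\le\Delta_m^{\rm non}(\varepsilon,k)\le\Big[q+(m-q)\Big(\frac{l}{l+1}\Big)^p\Big]\Delta_1(\varepsilon,mk). \tag{2.3}$$

*Consequently, $q$ is the largest constant for which the lower bound in (2.2) holds for all $p$ and $\varepsilon$. In each fixed dimension, (1.1) holds for all $\varepsilon$ if $m\le2$, and fails for arbitrarily small $\varepsilon$ if $m\ge3$.*

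THEOREM 2. *Let $p=1$. For all $m\ge1$ and $k,\varepsilon>0$,*

$$m\lambda\le\Delta_m^{\rm non}(\varepsilon,k)\le m\lceil\lambda\rceil. \tag{2.4}$$

*There is an absolute constant $\gamma<1$ such that, for every $m\ge6$,*

$$\limsup_{\varepsilon\to0}\frac{\Delta_m(\varepsilon,k)}{\Delta_m^{\rm non}(\varepsilon,k)}=\limsup_{\varepsilon\to0}\frac{\Delta_m(\varepsilon,k)}{m\,\Delta_1(\varepsilon,mk)}\le\gamma. \tag{2.5}$$

*If $m$ is a multiple of $20$, then (2.5) holds with $199/200$ in place of $\gamma$.*

### 2.1. *More Preliminaries*

Replace $f_j(x)$ by $(\lambda/k)f_j(x/\lambda)$. From now on the functions are $1$-Lipschitz on $\Omega:=[0,\lambda]^p$, and the permitted error is $m/4$. Thus the PE must confine $z$ to an interval of length $m/2$.

Let $X_j$ be the set of points at which $\mathrm{ME}_j$ has been asked. When a correct protocol stops, every $X_j$ is nonempty, since otherwise a constant could be added to $f_j$ unnoticed. The PE can compute

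$$L_j(c):=\max_{y\in X_j}\big(f_j(y)-\|y-c\|\big),\qquad L:=\sum_jL_j,$$

and $\max L\le z$. Moreover,

$$f_j(x)\le L_j(c)+\|x-y\|+\|y-c\|\qquad(x,c\in\Omega,\ y\in X_j). \tag{2.6}$$

We call a tuple $X=(X_1,\dots,X_m)$ of nonempty finite subsets of $\Omega$ a *design*, and define

$$D_j(x,c):=\min_{y\in X_j}\big(\|x-y\|+\|y-c\|\big),\qquad D:=\sum_jD_j,$$

$$R(X):=\max_{x\in\Omega}\min_{c\in\Omega}D(x,c).$$

The theorems rest on the following propositions.

PROPOSITION 3. *The least worst-case error of a nonadaptive protocol with design $X$ is $R(X)/2$.*

PROPOSITION 4. $\Delta_m(\varepsilon,k)\ge q\lceil\lambda\rceil^p$.

PROPOSITION 5. *If $l\ge1$ is an integer and $l<\lambda\le l+(4m)^{-pl-1}$, then*

$$\Delta_m^{\rm non}(\varepsilon,k)\le q(l+1)^p+(m-q)l^p.$$

PROPOSITION 6. *If $p=1$, every design satisfies*

$$R(X)\ge\frac\lambda2\sum_{j=1}^m\frac1{|X_j|}.$$

PROPOSITION 7. *If $p=1$ and $m\ge6$, then*

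$$\gamma_m:=\limsup_{\varepsilon\to0}\frac{\Delta_m(\varepsilon,k)}{m\lambda}\le1-\frac1{320m^3}.$$

*Moreover, $\gamma_{20}\le199/200$.*

## 3. THE PROOFS OF THE MAIN RESULTS

We begin with the three propositions that hold in every dimension.

*Proof* (Proposition 3). Let $x$ maximize $f$, and let $c$ minimize $D(x,\cdot)$. Summing (2.6) gives

$$\max L\le z\le\max L+R(X).$$

The midpoint of this interval has error at most $R(X)/2$.

Conversely, choose $x$ with $\min_cD(x,c)=R(X)$, and consider the two inputs

$$f_j(t)=-\|x-t\|,\qquad f_j'(t)=-D_j(x,t)\qquad(j=1,\dots,m).$$

All these functions are $1$-Lipschitz. By the triangle inequality, $f_j=f_j'$ on $X_j$. The maxima of the two sums are $0$ and $-R(X)$, so the error on one of the inputs is at least $R(X)/2$. ∎

In particular, divide $\Omega$ into $\lceil\lambda\rceil^p$ equal cubes and ask every ME at their centers. This design has $R(X)\le m/2$, whence

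$$\Delta_m(\varepsilon,k)\le\Delta_m^{\rm non}(\varepsilon,k)\le m\lceil\lambda\rceil^p. \tag{3.1}$$

*Proof* (Proposition 4). Let $l=\lceil\lambda\rceil-1$. If $l=0$, the claim holds because every ME must be asked. Otherwise put $\rho=\lambda/(2l)>1/2$ and $V=\{0,2\rho,\dots,2l\rho\}^p$. For $v\in V$ let

$$\chi_v(x)=(\rho-\|x-v\|)_+,\qquad B_v=\{x\in\Omega:\chi_v(x)>0\}.$$

The sets $B_v$ are disjoint. If $x\in B_v$ and $x'\in B_{v'}$ with $v\ne v'$, then $\chi_v(x)+\chi_{v'}(x')\le\|x-x'\|$. It follows that

$$f_j=\sum_{v\in V}\sigma_{j,v}\chi_v$$

is $1$-Lipschitz for every choice of $\sigma_{j,v}\in\{-1,0,1\}$.

An adversary fixes these coefficients as the questions arrive. Let $\tau_1,\dots,\tau_m$ consist of $\lfloor m/2\rfloor$ terms $+1$, then one term $0$ if $m$ is odd, and then $\lfloor m/2\rfloor$ terms $-1$. If $\mathrm{ME}_j$ is the $i$th distinct ME to be asked at a point of $B_v$, the adversary sets $\sigma_{j,v}=\tau_i$.

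Suppose the protocol stops after fewer than $q|V|$ questions. Then some $B_w$ has received at most $\lfloor m/2\rfloor$ questions, so every coefficient fixed at $w$ equals $+1$.

Complete the coefficients at each $v$ with the unused terms $\tau_i$. This gives an input with $f\equiv0$. Now change the coefficients at $w$ so that all of them equal $+1$. The answers are unaffected, but the maximum becomes $m\rho>m/2$. The protocol fails on one of these two inputs. ∎

For a single ME, Proposition 4 and (3.1) give (2.1).

In the next construction a minority of the MEs stay on a grid of $l^p$ points. The majority use $(l+1)^p$ perturbations of these points, whose sizes increase geometrically across the cube.

*Proof* (Proposition 5). We first work on $[0,l]^p$. Let $V=\{0,1,\dots,l\}^p$ and $|v|=\sum_iv_i$, and put

$$\eta_s=(4m)^{s-pl-1}\qquad(0\le s\le pl+1).$$

For $v\in V$ define two points of the cube by

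$$y(v)_i=\min(v_i,l-1)+\tfrac12,\qquad c(v)=y(v)+\eta_{|v|+1}\big(v-y(v)\big).$$

Ask $q$ of the MEs at all the points $c(v)$, and the others at the $l^p$ distinct points $y(v)$.

Given $x\in[0,l]^p$, choose $v\in V$ with $|v|$ as large as possible subject to

$$x_i\ge v_i-\eta_{|v|}\quad\text{for all }i. \tag{3.2}$$

This is possible because $v=0$ satisfies (3.2). Write $y=y(v)$, $c=c(v)$, $\eta=\eta_{|v|}$, and

$$\delta=\|y-c\|=\tfrac12\eta_{|v|+1}=2m\eta\le\tfrac12.$$

If $v_i<l$, increasing $v_i$ by one must violate (3.2). Since $\eta_s$ increases with $s$, the violation occurs in coordinate $i$. Hence

$$v_i-\eta\le x_i<v_i+1-2\delta,\qquad y_i=v_i+\tfrac12,\qquad c_i=v_i+\tfrac12-\delta.$$

If $v_i=l$, we have instead

$$l-\eta\le x_i\le l,\qquad y_i=l-\tfrac12,\qquad c_i=l-\tfrac12+\delta.$$

The two cases together give $\|x-c\|\le\frac12-\delta+\eta$ and $\|x-y\|\le\frac12+\eta$. Since $2q-m\ge1$,

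$$\begin{aligned}D(x,c)&\le q\big(\tfrac12-\delta+\eta\big)+(m-q)\big(\tfrac12+\eta+\delta\big)\\&=\frac m2+m\eta-(2q-m)\delta\ \le\ \frac m2(1-2\eta_0).\end{aligned}$$

Dilating the design by the factor $\lambda/l\le1+\eta_0$ produces a design on $\Omega$ with $R(X)\le m/2$. Proposition 3 completes the proof. ∎

In the remaining two propositions $p=1$. The lower bound comes from tiling $\Omega$ with intervals that join a point $x$ to a minimizer of $D(x,\cdot)$.

*Proof* (Proposition 6). There are three steps.

1\. *Minimizers can be chosen monotonically.* We claim that

$$D(x,c)+D(x',c')\le D(x,c')+D(x',c)\qquad(x\le x',\ c\le c'). \tag{3.3}$$

Let $y,y'\in X_j$ attain $D_j(x,c')$ and $D_j(x',c)$, respectively, and let $y^-\le y^+$ be the same two points in increasing order. Matching two pairs of real numbers in increasing order minimizes the total distance, so

$$|x-y^-|+|x'-y^+|\le|x-y|+|x'-y'|,$$

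$$|c-y^-|+|c'-y^+|\le|c'-y|+|c-y'|.$$

Adding these inequalities and summing over $j$ proves (3.3).

Let $Y=\bigcup_jX_j$. A sum $\sum_j|y_j-c|$ is minimized at one of the $y_j$, so $D(x,\cdot)$ attains its minimum over $\Omega$ at a point of $Y$. Let $\varphi(x)$ be the smallest such point. If $x<x'$ and $\varphi(x')<\varphi(x)$, then $c=\varphi(x')$ and $c'=\varphi(x)$ violate (3.3). Thus $\varphi$ is nondecreasing.

2\. *A bound on each interval.* Put $w(t)=\sum_j\operatorname{dist}(t,X_j)$. By convexity, the average of $|t-y|$ over the interval between $x$ and $c$ is at most $(|x-y|+|y-c|)/2$. Therefore

$$2\int_Iw(t)\,dt\le R(X)\,|I| \tag{3.4}$$

whenever $I$ has endpoints $x$ and $\varphi(x)$.

3\. *Tiling.* Since $\varphi$ is nondecreasing, each orbit $x,\varphi(x),\varphi^2(x),\dots$ is monotone. After its first term it lies in $Y$, so $\psi(x):=\varphi^{|Y|}(x)$ is a fixed point of $\varphi$. Adding (3.4) along the orbit shows that it holds for the interval between $x$ and $\psi(x)$.

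The map $\psi$ is nondecreasing and has finite range. Its level sets therefore partition $\Omega$ into finitely many intervals, and the level set with value $c$ contains $c$. Letting $x$ tend to either end of a level set shows that (3.4) holds on the whole level set. Hence it holds for $I=\Omega$.

Finally, the points within distance $s$ of $X_j$ have measure at most $2s|X_j|$, so

$$\int_\Omega\operatorname{dist}(t,X_j)\,dt\ge\int_0^\infty(\lambda-2s|X_j|)_+\,ds=\frac{\lambda^2}{4|X_j|}.$$

Substituting this in (3.4) proves the proposition. ∎

We turn to the adaptive protocol. Split the MEs into three groups $T$, $P$, $J$, with

$$|T|\ge m/2,\qquad |P|=a,\qquad |J|=b,\qquad a>b\ge1.$$

Let $g=|T|^{-1}\sum_{j\in T}f_j$, which is $1$-Lipschitz. The protocol partitions $\Omega$ into intervals, called *cells*, and asks every member of $T$ at every endpoint of a cell. Its choice of questions depends only on the values of $g$. We write $[s,t]$ for the interval between $s$ and $t$, in either order.

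LEMMA 8. *Let $I$ be a cell of length $h$ with endpoints $c,c'$. Put*

$$u=\tfrac12\big(h+g(c')-g(c)\big)\in[0,h],$$

*and let $x^*\in I$ be at distance $u$ from $c$. If each $j\notin T$ has been asked at a point $y_j$, then*

$$\max_If-L(c)\le mu+2\sum_{j\notin T}\operatorname{dist}\big(y_j,[c,x^*]\big). \tag{3.5}$$

*Proof.* For $x\in I$, the Lipschitz bounds from the two endpoints give

$$g(x)\le g(c)+u-|x-x^*|.$$

Also $L_j(c)=f_j(c)$ for $j\in T$. For $j\notin T$, (2.6) gives

$$f_j(x)\le L_j(c)+|x-x^*|+u+2\operatorname{dist}\big(y_j,[c,x^*]\big).$$

In the sum over all $j$, the coefficient of $|x-x^*|$ is $m-2|T|\le0$. ∎

Say that the cell is *settled at $c$* if the right side of (3.5) is at most $m/2$. If every cell is settled at one of its endpoints, then $\max L\le z\le\max L+m/2$, and the PE is done.

We shall designate one endpoint of each cell as its *head*, ask all of $P$ at every head, and settle each cell at its head. Only $J$ then contributes to the sum in (3.5). Two rules will be used.

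**Rule A.** *If $h\le1$, $d:=g(c)-g(c')\ge0$, and $\sum_{j\in J}|y_j-c|\le md/4$, take $c$ as the head.*

The cell is settled because $u\le(1-d)/2$. In particular, it suffices to ask $J$ at an endpoint where $g$ is largest.

**Rule B.** *Let $0\le t\le\frac12$, and let the cell have endpoints $e,e'$ and length $h=1-(1-2t)b/m$. Suppose all of $J$ has been asked at the point of the cell at distance $t$ from $e$. Take $e$ as the head if $g(e')-g(e)\le1-h$, and take $e'$ otherwise.*

To verify this rule, put $v=\frac12(h+g(e')-g(e))$. In the first case $v\le\frac12$, and the right side of (3.5) is

$$mv+2b(t-v)_+\le mv+m\big(\tfrac12-v\big)=\frac m2.$$

In the second case $v>\frac12$, and the right side is $m(h-v)+2b(v-t)$. This is nonincreasing in $v$ and equals $m/2$ at $v=\frac12$.

The idea of the protocol is as follows. Shortening a cell by $b/m$ costs the equivalent of $b$ questions, and Rule B recovers that cost by reusing the answers of $J$. Unless $g$ rises appreciably across the short cell, the answers of $P$ are reused as well, which is a net gain. Where $g$ does rise appreciably, the slope itself saves questions. The PE learns which opportunity to use by first evaluating $g$ on a coarse grid.

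*Proof* (Proposition 7). We use two choices of $a$, $b$, and a threshold $A$:

$$\text{(I)}\quad m\ge6,\ a=2,\ b=1,\ A=80m;\qquad\text{(II)}\quad m=20,\ a=6,\ b=4,\ A=1.$$

In both cases $|T|=m-a-b\ge m/2$. Put $N=mA/b$ and $K=2N+1-A$. Thus $K\le160m^2$ in case (I), and $K=10$ in case (II). By decreasing $\varepsilon$, we may round $\lambda$ up to $MK$, where $M=\lceil\lambda/K\rceil$.

Divide $\Omega$ into $M$ *blocks* of length $K$, and ask $T$ at their endpoints. A block is *flat* if the values of $g$ at its endpoints differ by at most $A$, and *steep* otherwise. Each block will be cut into cells.

A common endpoint of two cells is a *sink* if it is the head of both, and a *source* if it is the head of neither. In either case it is a *turn*. For a block $Q$, let $s(Q)$ be the number of sources in its interior, and put

$$n(Q)=(m-b)\cdot\#\{\text{cells of }Q\}+\#\{\text{questions to }J\text{ made for }Q\}.$$

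We shall arrange that

$$\begin{aligned}n(Q)&\le mK+b\,s(Q)&&\text{for every }Q,\\ n(Q)&\le mK-1&&\text{if }Q\text{ has no turn in its interior.}\end{aligned} \tag{3.6}$$

1\. *Flat blocks.* Cut $Q$ into $N+1$ long cells of length $1$, alternating with $N$ short cells of length $1-b/m$. Their total length is $K$. For each long cell, choose as head an endpoint where $g$ is largest, and ask $J$ there.

If an endpoint of a short cell is the head of an adjacent long cell, let $e$ be such an endpoint. Otherwise call the short cell *isolated*, let $e$ be its left endpoint, and ask $J$ at $e$. In both cases apply Rule B with $t=0$.

The endpoint of an isolated cell that is not its head is a source. Distinct short cells have no endpoint in common, so there are at most $s(Q)$ isolated cells. Hence

$$n(Q)\le(m-b)(2N+1)+b(N+1)+b\,s(Q)=mK+b\,s(Q).$$

A flat block always has an interior turn. If it had none, all heads would be on the same side of their cells, say the right. Then $g$ would have a nonnegative increment across each long cell. For each short cell, $e$ would be the left endpoint and $e'$ the head, so by Rule B the increment would exceed $b/m$. The total increment would exceed $Nb/m=A$, a contradiction. The case of heads on the left is symmetric. This proves (3.6) for flat blocks.

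2\. *Steep blocks, case* (I). After a reflection, assume that $g$ rises by more than $A$ across $Q$. Start with $x$ at the left end. As long as the remaining length is at least $2$, make $[x,x+1]$ a cell, find $d=g(x+1)-g(x)$, and take one of two steps.

- *Single step.* If $d<1/(4m)$, choose as head an endpoint where $g$ is largest, and ask $J$ there. Continue from $x+1$.
- *Double step.* If $d\ge1/(4m)$, ask the single member of $J$ at $x+1+\frac1{16}$. Rule A settles the cell at $x+1$. Append a second cell of length $1-7/(8m)$, and settle it by Rule B with $t=\frac1{16}$. Continue from its right endpoint.

Cut the final remainder into two equal cells, and settle each as in a single step.

A single step adds $m$ to $n(Q)$, which is $m$ times its length. A double step adds $2m-1$, which is $1/8$ less than $m$ times its length. If there are $E$ double steps, then

$$n(Q)\le mK+2m-E/8.$$

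The function $g$ rises by at most $2$ across a double step, and by at most $2$ across the remainder. Therefore

$$80m<\frac K{4m}+2E+2\le40m+2E+2.$$

It follows that $E\ge20m$ and $n(Q)\le mK-1$, which proves (3.6).

3\. *Steep blocks, case* (II). Again assume that $g$ rises across $Q$. Cut $Q$ into ten unit cells, and choose as the head of each an endpoint where $g$ is largest. If there is an interior turn, ask $J$ at all the heads. Then $n(Q)\le mK$.

Otherwise all heads are on the right, and the ten increments of $g$ are nonnegative with sum greater than $1$. Some two consecutive cells then have increments $d_1,d_2$ with $d_1+d_2\ge\frac15$. Ask $J$ at all ten heads, with one exception: for one member of $J$, replace the questions at the heads of these two cells by a single question at distance $t=\min(5d_1,1)$ to the right of their common endpoint.

Rule A settles the first of the two cells. For the second, the right side of (3.5) is

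$$10(1-d_2)+(1+d_2-2t)_+.$$

This is at most $10$, because $2t+9d_2\ge\min\{2,\,9(d_1+d_2)\}\ge1$. Thus $n(Q)=mK-1$, and (3.6) holds.

4\. *The count.* Let $S_+$ and $S_-$ be the numbers of sources and sinks in the whole partition. They alternate along $\Omega$, so $S_+-S_-\le1$. Let $M_0$ be the number of blocks with no interior turn, so that $S_++S_-\ge M-M_0$.

The number of endpoints is one more than the number of cells, and the number of distinct heads is the number of cells minus $S_-$. By (3.6), the total number of questions is therefore at most

$$\sum_Qn(Q)+|T|-aS_-\le mKM+|T|-M_0+bS_+-aS_-.$$

Here

$$\begin{aligned}bS_+-aS_-&=\frac{a+b}2(S_+-S_-)-\frac{a-b}2(S_++S_-)\\&\le\frac{a+b}2-\frac{a-b}2(M-M_0).\end{aligned}$$

With $\kappa=\min\{1,(a-b)/2\}$, we obtain

$$\Delta_m(\varepsilon,k)\le(mK-\kappa)\lceil\lambda/K\rceil+m.$$

Hence $\gamma_m\le1-\kappa/(mK)$. In case (I), $\kappa=\frac12$ and $mK\le160m^3$. In case (II), $\kappa=1$ and $mK=200$. ∎

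It remains to assemble the propositions.

*Proof* (Theorem 1). In view of (2.1), Proposition 4 and (3.1) give (2.2), and Proposition 5 gives (2.3). For fixed $l$, the bracket in (2.3) tends to $q$ as $p\to\infty$, so $q$ cannot be increased. If $m\le2$, then $q=m$. If $m\ge3$, then $q<m$, and the bracket is less than $m$ for every $p$ and $l$. ∎

*Proof* (Theorem 2). By Propositions 3 and 6, the design of a correct nonadaptive protocol satisfies $\sum_j|X_j|^{-1}\le m/\lambda$. The Cauchy–Schwarz inequality gives $\sum_j|X_j|\ge m\lambda$. Together with (3.1), this proves (2.4). Both upper limits in (2.5) therefore equal $\gamma_m$.

For $m\ge20$, put $\nu=\lceil m/20\rceil$ and divide the MEs into twenty groups of size at most $\nu$. The sum over a group lies in $F_{\nu k}$, and evaluating it takes at most $\nu$ questions. Thus $\Delta_m(\varepsilon,k)\le\nu\,\Delta_{20}(\varepsilon,\nu k)$, and Proposition 7 gives

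$$\gamma_m\le\frac{199}{200}\Big(\frac{20\nu}{m}\Big)^2.$$

The right side equals $199/200$ when $20$ divides $m$, and tends to $199/200$ as $m\to\infty$. Since also $\gamma_m<1$ for each $m\ge6$, we conclude that $\sup_{m\ge6}\gamma_m<1$. ∎

## 4. CONCLUSION

Storing a Lipschitz objective as $m$ separately evaluated summands multiplies its deterministic complexity by at least $\lfloor m/2\rfloor+1$, and no larger factor holds in all dimensions and at all accuracies. On an interval, the factor tends to $m$ for nonadaptive protocols, while for $m\ge6$ adaptive protocols do better by a fixed proportion. The optimality of nonadaptive search thus does not pass from one Lipschitz function to a sum.

The proportion we have proved is small, and we have not determined the true value of $\gamma_m$. We do not know whether $\gamma_m<1$ for $m=3,4,5$. For fixed $p\ge2$ and $m\ge3$, it remains open whether (1.1) holds asymptotically. By Proposition 3, the nonadaptive version of this question is the geometric problem of minimizing $R(X)$.
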